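# TIGHT BOUNDS FOR TABULAR POLICY-SPACE REGRESSION: WORST-CASE SPEED REQUIRES CLIPPING AND A WRONG PARTITION FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimum Cross-Entropy Policy Optimization (MCPO) regresses a policy onto the KL-regularized optimum with two approximations: it clips the regression weights, and it replaces the partition function by a surrogate normalizer. We determine its worst-case iteration complexity, over all schedules of step sizes and normalizers, in the exact-gradient tabular softmax model used to justify it. Let $L$ be the reward range divided by the KL coefficient, and fix the accuracy and the clipping thresholds. Without clipping, $(1+o(1))L/\log L$ steps are necessary and sufficient. With clipping and the true partition function, the answer is the same. With clipping and a freely chosen normalizer, it falls to $\log_2L+O(1)$. In between, normalizers within a factor $e^K$ of the truth give $\Theta(L/(K+\log L)+\log L)$ steps. Thus **the two approximations together give an exponential speedup, and neither helps alone**. The speedup survives a fixed KL trust region, where natural policy gradient needs $\Theta(\sqrt L)$ steps.

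## 1 INTRODUCTION

KL-regularized post-training has a closed-form optimal policy $\pi^*$, so it can be treated as regression. MCPO (Anonymous, 2027) does this with a cross-entropy loss. Its analysis shows that, for tabular softmax policies, cross-entropy gives the best first-order progress toward $\pi^*$, and that a clipped step still makes progress when clipping is non-degenerate. There, clipping serves to control variance and the surrogate normalizer makes the target computable. Exact, unclipped regression is the ideal being approximated.

That analysis gives no convergence rate, and the best infinitesimal direction need not give the fewest steps. We therefore ask: **how fast can MCPO be made by the best choice of its step sizes, normalizers and thresholds?**

We answer this in the same exact-gradient tabular model. Write $L=(\max r-\min r)/\beta$. Table 1 shows that the ideal update is exponentially slower than its best approximation.

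Table 1: Worst-case number of steps under the best schedule, for fixed KL accuracy and fixed thresholds, as $L\to\infty$.

| Clipping | Normalizer $\widehat Z$ | Steps |
|---|---|---|
| No | arbitrary | $(1+o(1))L/\log L$ |
| Yes | the true $Z$ | $(1+o(1))L/\log L$ |
| Yes | within a factor $e^K$ of $Z$ | $\Theta(L/(K+\log L)+\log L)$ |
| Yes | arbitrary | $\log_2L+O(1)$ |

The reason is that a clipped weight acts almost like a threshold on the logit error, and the normalizer sets where that threshold lies. A threshold in the middle of the errors halves their range. On our hard instance, the true partition function holds it near one end.

We make three contributions.

- We prove a sharp measure inequality for one update. It yields the exact minimax log-ratio error of unclipped regression for every number of steps, and the complexity of clipped regression up to an additive constant.
- We determine the trade-off between normalizer accuracy and speed, for every $K\ge0$.
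- Under a KL trust region, we give tight orders for clipped regression, unclipped regression and natural policy gradient (NPG).

The lower bounds allow schedules chosen with full knowledge of the instance. The upper bounds use designed normalizers, not the batch-mean normalizer of the original implementation.

## 2 RELATED WORK

Cross-entropy training toward an unnormalized target goes back at least to Parshakova et al. (2019). Its natural-gradient flow is a straight line in the simplex. Datar & Ay (2025) analyze this flow and its linearized discretization. The closest result to ours is by Sharon & Kuhnle (2026): the Fisher length of this line is at most $\pi/(2\sqrt2)$ times that of the shortest path. They derive step counts for fixed endpoints as the step budget tends to zero. We show that, for updates in the logits, this constant-factor efficiency is not uniform over endpoints. Daudel et al. (2020) prove $O(1/T)$ rates for entropic mirror descent on $\alpha$-divergences under a gradient bound. The lower bounds of Chizat (2021) and Aguirre & Ostrovskii (2026) concern broad classes of convex objectives, whereas ours fix the loss.

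Weight truncation is a standard way to reduce variance (Ionides, 2008), and Xu et al. (2026) show that an approximate log-partition function can act as a regularizer. The speedup here occurs without any sampling noise. Our fast update resembles sign descent, whose advantage over gradient descent on cross-entropy is studied by Benhaim et al. (2026).

We borrow two proof ideas. Shrinking an interval by a greedily rescaled composition is familiar from matrix sign iterations (Nakatsukasa & Freund, 2016; Amsel et al., 2025). Counting the pieces of a composition is standard in depth separation (Telgarsky, 2016). A KL lower bound needs more than interval tracking, because a schedule may sacrifice a set of small mass. Our measure inequality handles this.

## 3 PRELIMINARY

**Optimal Policy.** Fix one prompt. An *instance of range at most $L$* consists of a finite action set, a full-support policy $\pi_{\rm ref}$, a reward $r$, and $\beta>0$ with $\operatorname{osc}(r/\beta)\le L$. Here $\operatorname{osc}=\max-\min$. The optimum is $\pi^*=\pi_{\rm ref}e^{r/\beta}/Z$.

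**Tabular MCPO.** Start from $\pi_0=\pi_{\rm ref}$. A *schedule* specifies step sizes $\eta_t\ge0$ and normalizers $\widehat Z_t>0$. With $\rho_t=Z/\widehat Z_t$, the update is

$$\pi_{t+1}\ \propto\ \pi_t\exp\!\Big(\eta_t\operatorname{clip}\big(\rho_t\,\pi^*/\pi_t,\ l,\ u\big)\Big).\tag{1}$$

This is Equations 29–30 of Anonymous (2027), with $l=1+\tau_l$ and $u=1+\tau_u$. The constant baseline cancels on normalization. *Clipped* means fixed thresholds $0<l<1<u<\infty$. *Unclipped* means $l=0$ and $u=\infty$.

**Residuals.** Let $x_t=\log(\pi^*/\pi_t)$. Up to an action-independent constant, $x_t$ equals the *residual* $y_t$ defined by

$$y_0=r/\beta,\qquad y_{t+1}=f_t(y_t),\qquad f_t(y)=y-\eta_t\operatorname{clip}(e^{y-s_t},l,u).\tag{2}$$

Here $s_t\in\mathbb R$ is determined by $e^{y_t-s_t}=\rho_te^{x_t}$, so choosing $s_t$ is equivalent to choosing $\widehat Z_t$. A schedule given as $(\eta_t,s_t)$ can be run without knowing $Z$.

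**Complexity.** For $0<\varepsilon\le1/10$, the *complexity* of a class of schedules is the least $T$ such that every instance of range at most $L$ has a schedule in the class with $\mathbb D_{\rm KL}(\pi^*\|\pi_T)\le\varepsilon$. We write $N_{\rm un}$ for unclipped schedules, $N_{\rm clip}$ for clipped schedules, and $N_K$ for clipped schedules with $|\log\rho_t|\le K$ for all $t$. Implicit constants may depend on $l,u$, and on $\varepsilon$ when it is called fixed.

## 4 MOTIVATION: HOW MUCH CAN ONE UPDATE ALIGN?

The policy is optimal exactly when all residuals coincide. So we ask how large a set of residuals one step can send into a small set. Define

$$\sigma(b)=\log\frac{e^b-1}{b}+\frac b{e^b-1}-1,\qquad\sigma(0)=0.$$

This is the logarithm of Specht's ratio at $e^b$ (Specht, 1960). It is an increasing bijection of $[0,\infty)$, and we write $\Lambda$ for its inverse. Superscripts on these functions denote iteration, and $|A|$ is Lebesgue measure.

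**Lemma 1.** *Let $f(y)=y-\eta\operatorname{clip}(e^{y-s},l,u)$, where $\eta\ge0$, $s\in\mathbb R$ and $0\le l<u\le\infty$. Every Borel set $A$ of finite measure satisfies*

$$|f^{-1}(A)|\le|A|+\Lambda(|A|).$$

*If $u=\infty$, then $|f^{-1}(A)|\le\Lambda(|A|)$.*

For large $m$ we have $\Lambda(m)=m+\log m+O(1)$. An unclipped step therefore adds only a logarithmic amount to the measure that can be aligned. A clipped step can roughly double it, and no more.

## 5 THE ITERATION COMPLEXITY OF MCPO

### 5.1 THE HARD INSTANCE

**Definition.** The instance $\mathcal I(L,H)$ has responses $a\in\{0,1\}^H$, reward $r(a)=\sum_{i=1}^H2^{-i}a_i$, coefficient $\beta=1/L$, and reference policy $\pi_{\rm ref}\propto e^{-Lr}$.

**Properties.** The reward lies in $[0,1)$ and is additive over tokens, and the reference policy has independent tokens. The optimum is uniform. Under it, $y_0$ is uniform on a grid of $2^H$ points in $[0,L)$.

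### 5.2 THEORETICAL ANALYSIS

All proofs are in Appendix A.

**Regression without Clipping.** Here the minimax error has a closed form.

**Theorem 1.** *For unclipped schedules and all $L>0$, $T\ge0$,*

$$\sup_{\text{instances of range}\,\le L}\ \ \inf_{\text{schedules}}\ \operatorname{osc}\log\frac{\pi^*}{\pi_T}=\sigma^T(L).$$

*For fixed $\varepsilon$, $N_{\rm un}=(1+o(1))L/\log L$ as $L\to\infty$.*

The first-order optimality of cross-entropy thus does not extend to tuned finite steps. Its best single step can leave error $\sigma(L)\approx L-\log L$. By comparison, the NPG update

$$\pi_{t+1}\propto\pi_t\exp\big(\eta_t(r-\beta\log(\pi_t/\pi_{\rm ref}))\big)\tag{3}$$

reaches $\pi^*$ in one step of size $1/\beta$.

**Clipping with a Free Normalizer.** Clipping makes bisection possible, and bisection is optimal.

**Theorem 2.** *Uniformly over $L\ge2$ and $0<\varepsilon\le1/10$,*

$$N_{\rm clip}=\log_2L+\log_2\log(1/\varepsilon)+O(1).$$

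*The upper bound is attained by a schedule $(\eta_t,s_t)$ that depends on the instance only through an interval of length $L$ containing $r/\beta$. The lower bound holds even if the thresholds are chosen afresh at each step.*

**The Cost of an Accurate Normalizer.** Our main result shows how wrong the normalizer must be to obtain this speedup.

**Theorem 3.** *Fix $\varepsilon$ and $0<l<1<u<\infty$. As $L\to\infty$, uniformly over $K\ge0$,*

$$\frac{(1-o(1))L}{K+\log L}\ \le\ N_K\ \le\ \frac{(1+o(1))L}{K+\log L}+O(\log L).$$

*With Theorem 2, this gives $N_K=\Theta(L/(K+\log L)+\log L)$. The lower bound uses only $\widehat Z_t\le e^KZ$.*

At $K=0$, clipping does not even improve the leading constant of Theorem 1. To finish in polylogarithmically many steps in the worst case, a schedule must at some point overestimate $Z$ by a factor $\exp(L/\operatorname{polylog}L)$.

**Trust Regions.** The speedup does not depend on large changes in the policy. Let $J(\pi,\pi')=\mathbb D_{\rm KL}(\pi\|\pi')+\mathbb D_{\rm KL}(\pi'\|\pi)$.

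**Theorem 4.** *Fix $\varepsilon$ and the thresholds, and require $J(\pi_t,\pi_{t+1})\le\delta$ at every step. For all sufficiently large $L$ and all $\delta\in(0,1]$, the complexity is*

1. *$\Theta(\log L+\delta^{-1/2})$ for clipped MCPO with a free normalizer;*
2. *$\Theta(L/\log L+\delta^{-1/2})$ for unclipped MCPO;*
3. *$\Theta(\sqrt{L/\delta})$ for NPG as in Equation 3.*

For a fixed radius, well-scheduled clipped MCPO is therefore exponentially faster than NPG in the worst case. Unclipped MCPO is slower than NPG.

## 6 A NUMERICAL EXAMPLE

Take the values $\beta=0.01$, $\tau_l=-0.28$ and $\tau_u=0.3$ used by Anonymous (2027) for preference alignment. Suppose the reward range is 10, so $L=1000$, and ask for $\operatorname{osc}\log(\pi^*/\pi_T)\le1$.

For $b\ge1$ we have $\sigma(b)\ge b-\log b-1$. By Theorem 1, some instance therefore needs **at least 127** unclipped steps under every schedule.

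With clipping, $W=\log(u/l)\approx0.591$ and $\sigma(W)\approx0.043$. By Equation 7 below, each step at least halves the range, so **10** steps suffice on every instance.

## 7 CONCLUSION

In the exact-gradient tabular model, MCPO can be tuned to reach fixed accuracy in $\log_2L+O(1)$ steps, and no tuning does better in the worst case. Removing either of its two approximations raises the count to $(1+o(1))L/\log L$. Once the weights are clipped, the normalizer is an optimization parameter, and estimating the partition function accurately can be a poor way to set it.

## A PROOFS

### A.1 Basic Lemmas

**Lemma 2.** *(i) For $b>0$, the map $\psi_b(y)=y-b\frac{e^y-1}{e^b-1}$ sends $[0,b]$ onto $[0,\sigma(b)]$, and $\sigma(b)<b$.*

*(ii) The function $\sigma$ is an increasing bijection of $[0,\infty)$, and $\Lambda(m)$ is the length of $\{y:y-e^y\ge-1-m\}$.*

*(iii) We have $\sigma(b)=b^2/8+O(b^4)$ as $b\to0$, and $\sigma(b)=b-\log b-1+o(1)$ as $b\to\infty$. Hence $\Lambda(m)=O(\sqrt m)$ for $m\le1$, and $\Lambda(m)=m+\log m+O(1)$ for $m\ge1$.*

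*Proof.* (i) The map is concave and vanishes at both endpoints. Its maximum is at $e^y=(e^b-1)/b$ and equals $\sigma(b)$. Also $\psi_b(y)<y$ for $y>0$.

(ii) The set is an interval $[z,z+b]$, whose length $b$ increases continuously from $0$ to $\infty$ with $m$. Equality of $y-e^y$ at the endpoints gives $e^z=b/(e^b-1)$. Hence $m=e^z-z-1=\sigma(b)$.

(iii) Expand the formula for $\sigma$ and invert. □

**Proof of Lemma 1.** The case $\eta=0$ follows from $\Lambda(m)\ge m$. Otherwise, translating the domain and range and rescaling the thresholds reduces to $\eta=1$, $s=0$.

Let $g(y)=y-e^y$, whose maximum is $-1$. Each $v<-1$ has two preimages $y_-(v)<0<y_+(v)$. By change of variables,

$$|g^{-1}(A)|=\int_{A\cap(-\infty,-1)}\left(\frac1{1-e^{y_-(v)}}+\frac1{e^{y_+(v)}-1}\right)dv.$$

Both preimages approach $0$ as $v$ increases, so the integrand is increasing. Among sets of measure $m$, the integral is therefore largest for $[-1-m,-1]$. By Lemma 2(ii), $|g^{-1}(A)|\le\Lambda(|A|)$.

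Now split $f^{-1}(A)$ into three parts.

- On $y>\log u$, $f$ is a translation. This part has measure at most $|A|$, and is empty if $u=\infty$.
- On $\log l\le y\le\log u$, we have $f=g$.
- If $l>0$, then $f$ translates $(-\infty,\log l)$ onto $B=(-\infty,g(\log l))$, so this part has measure $|A\cap B|$. On $(-\infty,\min\{0,\log l\})$, the map $g$ is 1-Lipschitz and its image contains $B$. Hence $|A\cap B|\le|g^{-1}(A)\cap(-\infty,\log l)|$.

The last two parts together have measure at most $|g^{-1}(A)|$. □

**Lemma 3.** *Let $x=\log(\pi^*/\pi)$. Then $\mathbb D_{\rm KL}(\pi^*\|\pi)\le\min\{\max x,\ (\operatorname{osc}x)^2/8\}$. Conversely, if $\mathbb D_{\rm KL}(\pi^*\|\pi)\le\varepsilon\le1$ and $0<\xi\le1$, then*

$$\pi^*\big(|x|\le2\sqrt\varepsilon/\xi\big)\ge1-\xi.$$

*Proof.* The divergence is $\mathbb E_{\pi^*}x\le\max x$. Since $\mathbb E_{\pi^*}e^{-x}=1$, it also equals $\log\mathbb E_{\pi^*}e^{-(x-\mathbb E_{\pi^*}x)}$, and Hoeffding's lemma gives the second bound.

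It also equals $\mathbb E_{\pi^*}\phi(x)$ for $\phi(x)=e^{-x}-1+x$. We have $\phi(x)\ge\phi(|x|)\ge x^2/(2+|x|)$, using $e^{-k}\ge(2-k)/(2+k)$ for $k\ge0$. At $k=2\sqrt\varepsilon/\xi$, Markov's inequality gives

$$\pi^*(|x|>k)\le\varepsilon(2+k)/k^2=\xi^2/2+\xi\sqrt\varepsilon/2\le\xi.\qquad\square$$

**Lemma 4.** *Let $\Phi=\Lambda$ for unclipped schedules, and $\Phi(m)=m+\Lambda(m)$ for schedules with arbitrary, possibly varying, thresholds. On $\mathcal I(L,H)$, every interval $A$ of length $m$ satisfies*

$$\pi^*(x_T\in A)\le\Phi^T(m)/L+3^T2^{-H}.\tag{4}$$

*Proof.* However the schedule was selected, its realized values define maps $f_0,\dots,f_{T-1}$. The event says that $y_0$ lies in the preimage $P$ of a translate of $A$ under their composition. Lemma 1 gives $|P|\le\Phi^T(m)$.

Each $f_t$ has at most three monotone pieces, so $P$ is a disjoint union of at most $3^T$ intervals. An interval $I$ contains at most $2^H|I|/L+1$ grid points, each of mass $2^{-H}$. Summing gives the bound. □

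**Lemma 5.** *Let $w=\pi^*/\pi$ and $M=\log\max w>0$. Take $1<V\le e^M$, $q\in[0,1)$ and $\eta\in(0,1]$. Put $v=\operatorname{clip}(w/V,q,1)$ and $\pi'\propto\pi e^{\eta v}$. Then $M'=\log\max(\pi^*/\pi')$ satisfies*

$$e^{M'-M}\le1-\tfrac\eta2(1-q)(1-1/V).\tag{5}$$

*Proof.* The function $\log w-\eta v$ is nondecreasing in $w$, and $v=1$ at $w=e^M$. Hence $e^{M'-M}=\mathbb E_\pi e^{-\eta(1-v)}$. Now use $e^{-z}\le1-z/2$ on $[0,1]$, the pointwise bound $1-v\ge(1-q)(1-w/V)$, and $\mathbb E_\pi w=1$. □

### A.2 Proof of Theorem 1

*Exact error.* Suppose the residuals lie in an interval of length $b$, translated to $[0,b]$. Choose $\eta e^{-s}=b/(e^b-1)$. The update is then $\psi_b$ up to a constant, so the new length is $\sigma(b)$. Iterating gives $\operatorname{osc}x_T\le\sigma^T(L)$.

Conversely, suppose $\operatorname{osc}x_T=m$ on $\mathcal I(L,H)$. Equation 4 gives $\Lambda^T(m)\ge L(1-3^T2^{-H})$. Apply $\sigma^T$ and let $H\to\infty$.

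*Upper bound on $N_{\rm un}$.* While $b\ge L/\log^2L$, each step above reduces $b$ by $(1-o(1))\log L$. On $[\sqrt{8\varepsilon},\infty)$, the decrease $b-\sigma(b)$ is bounded below by a positive constant. So $O(L/\log^2L)$ further steps reach $b\le\sqrt{8\varepsilon}$, and Lemma 3 applies.

*Lower bound on $N_{\rm un}$.* Let $T=N_{\rm un}$, $\xi=1/\log L$ and $m=4\log L$. Take $H$ with $3^T2^{-H}\le\xi$. Lemmas 3 and 4 give $\Lambda^T(m)\ge(1-2\xi)L$. Below $L$, each application of $\Lambda$ adds at most $\log L+O(1)$. Therefore

$$(1-2\xi)L\le4\log L+T(\log L+O(1)).\tag{6}$$

This gives $T\ge(1-o(1))L/\log L$. □

### A.3 Proof of Theorem 2

*Upper bound.* Let $W=\log(u/l)$, and suppose the residuals lie in $[0,b]$ with $b>W$. Put $z=(b-W)/2$ and $k=(b+W)/2$. Choose $s$ and $\eta$ so that $e^{z-s}=l$ and $\eta(u-l)=k$. Up to a common constant, the update acts as follows.

- It fixes $[0,z]$.
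- It translates $[z+W,b]$ by $-k$, onto $[0,z]$.
- For $0\le t\le W$, it sends $z+t$ to $z+t-k\frac{e^t-1}{e^W-1}$.

The last expression is concave in $t$ with endpoint values $z$ and $0$, so it is nonnegative. Since $k\ge W$, it is at most $z+\psi_W(t)\le z+\sigma(W)$. The new residuals therefore lie in an interval of length

$$b'=(b-W)/2+\sigma(W).\tag{7}$$

This recursion halves the distance to $2\sigma(W)-W$, which is less than $W$. So $b\le W$ after at most $\log_2L+O(1)$ steps.

From then on choose $e^{-s}=l$. All of $[0,b]$ is then unclipped, and we can apply $\psi_b$. By Lemma 2, $O(1)$ such steps give $b\le1/2$ and $\sigma(b')\le b'^2$ for all $b'\le b$. Another $\log_2\log(1/\varepsilon)+O(1)$ steps give $b\le\sqrt{8\varepsilon}$, and Lemma 3 applies.

*Lower bound.* Suppose $T$ steps suffice on every instance. Take $H$ with $3^T2^{-H}\le1/4$, and set $m_0=16\sqrt\varepsilon$ and $m_{t+1}=m_t+\Lambda(m_t)$. Lemmas 3 and 4 with $\xi=1/4$ give $m_T\ge L/2\ge1$.

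Let $t_1\le T$ be the first index with $m_{t_1}\ge1$. Then $m_{t_1}=O(1)$. Before $t_1$ we have $m_{t+1}\le C\sqrt{m_t}$ for an absolute constant $C>1$. Hence $1\le C^2m_0^{2^{-t_1}}$, which gives $t_1\ge\log_2\log(1/\varepsilon)-O(1)$.

For $t\ge t_1$, Lemma 2 gives

$$2m_t\le m_{t+1}\le2m_t\Big(1+O\Big(\frac{\log(1+m_t)}{m_t}\Big)\Big).$$

The first inequality makes the error terms summable, so $m_T=O(2^{T-t_1})$. Thus $T-t_1\ge\log_2L-O(1)$. □

### A.4 Proof of Theorem 3

**Lower Bound.** Use $\mathcal I(L,H)$ with $2^H\ge L$. Then $\pi^*(y_0\in I)\le(|I|+1)/L$ for every interval $I$.

Call an action *exposed* at time $t$ if $x_t<K+\log u$. Since $\rho_t\ge e^{-K}$, every other action receives the weight $u$. So $x_t-y_0$ is constant across the actions that were not exposed before time $t$.

An action first exposed at time $t$ therefore falls in one of two cases. Either $x_t<-\log L$, or $y_0$ lies in a single interval of length $K+\log u+\log L$. The first case has $\pi^*$-mass at most $1/L$, because $\pi^*=\pi_te^{x_t}$. Each step thus exposes new mass at most $(K+\log u+\log L+2)/L$.

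Among actions not exposed before time $T$, those with $|x_T|\le2\log L$ have mass at most $(4\log L+1)/L$. If $\pi_T$ is $\varepsilon$-accurate, Lemma 3 with $\xi=1/\log L$ gives

$$(1-1/\log L)L\le T(K+\log u+\log L+2)+4\log L+1.$$

This proves the lower bound, uniformly in $K$.

**Upper Bound.** Define the constants

$$\gamma=\frac{u-\sqrt u}{4(u-l)}\in(0,1/4),\qquad c=\frac{1-u^{-1/2}}2.$$

We work in phases. A phase starts with $\max x\le M$, where $M$ exceeds a large constant $M_*$, and ends with $\max x\le(1-\gamma)M$. We restart the time index at $0$ in each phase.

*Step 1: the update.* Put $K'=\min\{K,M/5\}$, so that $K'+\log u\le M/4$. Throughout the phase use $\rho=e^{-K'}$ and $\eta=M/(2(u-l))$. Write the update as

$$\pi_{t+1}=\pi_te^{\Delta_t-d_t},\qquad d_t=\eta\big(u-\operatorname{clip}(\rho e^{x_t},l,u)\big)\in[0,M/2],$$

where $\Delta_t\ge0$ is the normalizing constant. Let $S_t=\sum_{j<t}\Delta_j$. The phase ends at the first $n$ with $S_n>\gamma M$.

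*Step 2: progress.* We show by induction that $\max x_t\le M-S_t$ for $t\le n$. Note that $x_{t+1}=x_t+d_t-\Delta_t$. If $d_t(a)=0$, the claim carries over for $a$. If $d_t(a)>0$, then $x_t(a)<K'+\log u\le M/4$. For $t<n$ this gives $x_t(a)+d_t(a)\le3M/4\le M-S_t$, as required. So the phase ends with $\max x\le(1-\gamma)M$.

*Step 3: duration.* Say that $a$ is *hit* at time $t$ if $\rho e^{x_t(a)}\le\sqrt u$. A hit action has $d_t(a)\ge2\gamma M$. An action that is not hit has $\pi_t(a)\le u^{-1/2}e^{-K'}\pi^*(a)$. Let $B_t$ be the set of actions first hit at time $t$.

Take any integer $1\le m\le M$ with $S_m\le\gamma M$, and let $1\le t\le m$. An action hit at a time $j<t$ satisfies

$$\pi_t(a)\le\pi_j(a)e^{S_t-2\gamma M}\le\pi_j(a)e^{-\gamma M}.$$

All previously hit actions therefore have total $\pi_t$-mass at most $Me^{-\gamma M}$. The actions not hit at time $t$ have $\pi_t$-mass at most $u^{-1/2}$. For $M_*$ large, it follows that $\pi_t(B_t)\ge c$.

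Actions in $B_t$ were not hit at time $t-1$, so on $B_t$ we have $\pi_t\le e^{\Delta_{t-1}-K'}\pi^*$. The sets $B_t$ are disjoint. By Jensen's inequality,

$$1\ge\sum_{t=1}^m\pi^*(B_t)\ge c\sum_{t=1}^me^{K'-\Delta_{t-1}}\ge cm\,e^{K'-S_m/m}.$$

Hence

$$m\big(K'+\log(cm)\big)\le\gamma M.\tag{8}$$

For large $M$ this fails at $m=\lfloor M\rfloor$. So the phase ends with $n\le M$, and either $n=1$ or Equation 8 holds at $m=n-1$.

Put $Q=K'+\log M$. If $m>\gamma M/Q$, then $K'+\log(cm)\ge Q-\log Q-O(1)$. In all cases,

$$n\le1+(1+o(1))\frac{\gamma M}{K'+\log M},$$

where $o(1)\to0$ as $M\to\infty$, uniformly in $K'$.

*Step 4: summation.* Initially $\max x\le L$, because $\min x\le0$. Run the phases with $M=(1-\gamma)^jL$ until $M\le M_*$. There are $O(\log L)$ phases, and the values $\gamma M$ sum to at most $L$.

Phases with $K'=M/5$ take $O(1)$ steps each. Apart from one step per phase, the remaining phases with $M\ge L/\log^2L$ take $(1+o(1))L/(K+\log L)$ steps at most in total. Those with smaller $M$ take

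$$O\Big(\frac L{(K+1)\log^2L}\Big)=o\Big(\frac L{K+\log L}\Big).$$

*Step 5: final accuracy.* Now let $M=\max x\le M_*$ and use $\rho=1$. With step size $1/V$, Equation 1 is the update of Lemma 5 for $V=\min\{e^M,u\}$, $q=l/V$ and $\eta=1$. Each step reduces $M$ by at least $(1-l)(1-1/V)/2=\Omega(\min\{M,1\})$. So $O(\log(1/\varepsilon))$ steps reach $M\le\varepsilon$, and Lemma 3 applies. □

### A.5 Proof of Theorem 4

**Lower Bounds for MCPO.** The terms in $L$ follow from Theorems 1 and 2. For the term in $\delta$, take two actions with $\pi_{\rm ref}\propto(e^{L/2},1)$ and $r/\beta=(0,L)$. Then $\pi^*\propto(1,e^{L/2})$, so $\|\sqrt{\pi^*}-\sqrt{\pi_0}\|_2\ge1$ for large $L$. The square of this distance is at most either KL divergence. The triangle inequality gives $1\le T\sqrt\delta+\sqrt\varepsilon$.

**Upper Bounds for MCPO.** Let $M=\max x$ at the current policy, and let $M'$ be its next value. Put $M_1=\max\{M_*,\delta^{-1/2}\}$ for a large constant $M_*$.

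*Stage 1: $M\ge M_1$.* Consider a step $\pi'\propto\pi e^h$ with $h\ge0$, and let $D=\mathbb E_\pi[he^h]$. Then $J=\mathbb E_{\pi'}h-\mathbb E_\pi h\le D$. Since $e^h-1\le he^h$, we also have $M'\le\max(x-h)+D$.

Without clipping, take $h=(M/2)e^{x-M}$. Since $h\le M/2$ and $\mathbb E_\pi e^x=1$,

$$D\le(M/2)e^{-M/2}\le M^{-2}\le\delta.$$

Also $\max(x-h)\le M-\log(M/2)-1$, so $M'\le M-\log M$. The stage takes $O(L/\log L)$ steps.

With clipping, let $W=\log(u/l)$, $k=(M-W-3\log M)/2$ and $z=k+3\log M$. Take

$$h=k\,\frac{\operatorname{clip}(e^{x-z},1,e^W)-1}{e^W-1}.$$

This is Equation 1 with $\rho=le^{-z}$ and $\eta=k/(u-l)$. Wherever $h>0$, we have $x-h\ge z-k=3\log M$. Hence

$$D=\mathbb E_{\pi^*}[he^{h-x}]\le kM^{-3}\le M^{-2}\le\delta.$$

Since $z+W=M-k$, we have $x-h\le M-k$ everywhere. So $M'\le M-k+1\le3M/4$, and the stage takes $O(\log L)$ steps.

*Stage 2: $0<M<M_1$.* Let $p=e^{-M}$, and let $q=l/u$, or $q=0$ without clipping. Apply Lemma 5 with $V=e^M$ and

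$$\eta=\min\Big\{1,\sqrt{\delta/(e\,p(1-p))}\Big\}.$$

In the clipped case this is Equation 1 with $\rho=up$ and step size $\eta/u$.

We first check the trust region. The variable $pw\in[0,1]$ has mean $p$ under $\pi$, and $v$ is a 1-Lipschitz function of it. So $\operatorname{Var}_\pi v\le p(1-p)$. For $s\in[0,1]$, the policy $\pi^{(s)}\propto\pi e^{s\eta v}$ satisfies $\pi^{(s)}\le e\pi$. Therefore

$$J=\int_0^1\operatorname{Var}_{\pi^{(s)}}(\eta v)\,ds\le e\eta^2p(1-p)\le\delta.$$

Put $\kappa=(1-q)/2$. Equation 5 says that $p'\ge p/(1-\kappa\eta(1-p))$. This implies

$$\frac{p'}{1-p'}\ge\frac1{1-\kappa\eta}\cdot\frac p{1-p},\qquad p'\ge p+\kappa\eta\,p(1-p).$$

The odds $p/(1-p)$ start above $e^{-M_1}$ and never decrease. Once they reach $1/\varepsilon$, we have $M\le(1-p)/p\le\varepsilon$ and can stop. So at most $O(M_1+\log(1/\varepsilon))$ steps have $\eta=1$.

For the other steps, use the bounded increasing function $G(p)=\int_0^p(s(1-s))^{-1/2}ds$. On $[p,\,p+\kappa\eta p(1-p)]$ we have $s(1-s)\le2p(1-p)$. A step with $\eta<1$ therefore increases $G$ by at least

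$$\kappa\eta\sqrt{p(1-p)/2}=\kappa\sqrt{\delta/(2e)}.$$

There are $O(\delta^{-1/2})$ such steps. This proves parts 1 and 2.

**NPG.** The iterates of Equation 3 lie on the tempering path $\pi_\lambda\propto\pi_{\rm ref}e^{\lambda r/\beta}$ (Chopin et al., 2023). From $\lambda<1$, one step can reach any $\lambda'\in[\lambda,1]$.

The upper bound is a discrete form of the standard bound on Fisher length by $\sqrt J$ (see Nielsen, 2023). The mean $\mu(\lambda)=\mathbb E_{\pi_\lambda}[r/\beta]$ is nondecreasing with range at most $L$, and

$$J(\pi_\lambda,\pi_{\lambda'})=(\lambda'-\lambda)(\mu(\lambda')-\mu(\lambda)).$$

At each step, increase $\lambda$ until $J=\delta$ or $\lambda=1$. By Cauchy–Schwarz, $(T-1)\sqrt\delta\le\sqrt L$.

For the lower bound, let $\pi_{\rm ref}$ be uniform on $\{0,1\}^H$ with $H=\lfloor L\rfloor$, and let $r/\beta$ count the ones. Each iterate consists of $H$ independent Bernoulli$(p_t)$ tokens. We start at $p_0=1/2$, and the optimum has $p^*=e/(1+e)>0.73$. Additivity of KL and Pinsker's inequality give $2H(p_{t+1}-p_t)^2\le\delta$ and $2H(p_T-p^*)^2\le\varepsilon$. Hence $T\sqrt\delta+\sqrt\varepsilon\ge0.23\sqrt{2H}$. □

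## B LIMITATION

All results are worst-case statements about exact tabular updates for one prompt. We do not bound sample complexity. The fast schedules move the logits of actions that may be exponentially rare, so they do not establish a speedup for sampled LLM training.

The MCPO lower bounds cover adaptive and random schedules with one normalizer per step, shared by all actions. They do not cover momentum, or clipped weights averaged over several normalizers. They also use rewards with many values: with only two reward values, one unclipped step $\psi_b$ is exact. We do not determine the complexity of the batch-mean normalizer itself.
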